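\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\BB}{\mathbf{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\UE}{\overline{\mathbb{E}}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\core}{\mathbf{core}}

\title{How many trials are needed to score a belief function:\\ Sharp thresholds under completely resolving uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The penalty criterion for belief functions is settled on partial information, that is, on a set of states. If only the true state of one trial is recorded, no real-valued penalty is strictly proper for an agent who minimizes upper expected penalty. We study how many repetitions of an experiment with $n\ge2$ states, fixed in advance, restore strict properness. Under the forward (epistemic) product, the least number is $\lceil n/\log_2n+1/2\rceil$ for all $n$ outside a set of density zero, and is within one of this value for all large $n$. The same holds for continuous rules that also discourage randomized reports. Under the random set product there are three thresholds: $(1+o(1))\,n/\log_2n$ for possibly discontinuous strictly proper rules, exactly $n$ if randomized reports must be discouraged, and exactly $\binom{n}{\lfloor n/2\rfloor}$ for Lipschitz rules with a uniform quadratic incentive. Under the strong product $4n+3$ trials suffice, a bound not shown to be optimal.

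\medskip
\noindent{\bf Keywords} Belief function $\cdot$ Penalty criterion $\cdot$ Proper scoring rule $\cdot$ Repeated trials
\end{abstract}

\section{Introduction}
De~Finetti's penalty criterion \cite{definetti} plays two roles. It singles out the coherent probability assessments as the undominated ones, and it gives an agent a strict incentive to announce the probabilities he or she actually holds.

Petturiti and Vantaggi \cite{pv} carry this criterion to Dempster-Shafer theory \cite{dempster,shafer} and propose it as an elicitation tool. Following Jaffray \cite{jaffray}, they assume \emph{partially resolving uncertainty}: what is learned is a non-empty set of states, and the penalty is a function of this set. In many experiments, however, uncertainty is \emph{completely resolving}. The true state is recorded, while the set that carried the evidence is never seen.

In the latter situation there is a well-known obstacle. Seidenfeld, Schervish and Kadane \cite{ssk} show that imprecise probabilities have no continuous real-valued strictly proper scoring rule, and related impossibility theorems appear in \cite{mww,schoenfield}. Known responses use lexicographic scores \cite{ssk}, accept weak properness \cite{fw}, or randomize the rule by which the forecaster aggregates expected scores \cite{scm}. For precise probabilities, it is known that scoring one report on several observations enlarges the class of elicitable quantities \cite{multi}.

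This suggests measuring the value of partial resolution in number of observations: \emph{how many completely resolved trials are needed to do the work of one partially resolved trial?} We consider $n\ge2$ states and an agent who minimizes the upper expectation of the penalty. One trial can elicit a belief function on a chain of events. So $W=\binom{n}{\lfloor n/2\rfloor}$ trials suffice, one for each chain in a partition of the power set. We show that this number can be reduced exponentially, by letting the early outcomes select the question asked in the last trial, and we prove matching lower bounds for two notions of independent repetition.

Call a rule \emph{hedging-proof} if the truthful report is strictly better than every other report, including randomized ones. Under the \emph{forward product}, the least number of trials is
\[
\left\lceil \frac{n}{\log_2 n}+\frac12\right\rceil
\]
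for all $n$ outside a set of density zero, and is within one of this value for all large $n$. This holds both for arbitrary strictly proper rules and for continuous hedging-proof rules (Theorem~\ref{th:forward}).

Under the \emph{random set product}, which is the usual product of Dempster-Shafer theory, these requirements separate (Theorem~\ref{th:random}). Strict properness, with no continuity requirement, takes $(1+o(1))\,n/\log_2n$ trials, whereas hedging-proofness takes exactly $n$. A Lipschitz rule whose incentive is uniformly quadratic, like that of the penalty in \cite{pv}, takes exactly $W$. Under the \emph{strong product} we give an explicit continuous hedging-proof rule with $4n+3$ trials, which is optimal among continuous rules up to a factor $O(\log n)$ (Theorem~\ref{th:strong}).

The link between minimax reports and maximum entropy behind Lemma~\ref{lem:quad} is due to Gr\"unwald and Dawid \cite{gd} (see also \cite{chambers,fw}). The remark that randomization can hedge ambiguity goes back to Raiffa \cite{raiffa}. The contribution of this paper is the determination of the number of trials.

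Section~\ref{sec:prel} recalls belief functions and their products. Section~\ref{sec:notions} defines the notions of properness and proves two lemmas, and Section~\ref{sec:number} contains the main theorems. Section~\ref{sec:special} deals with probability and necessity measures.

\section{Preliminaries}\label{sec:prel}
Throughout, $\Omega=\{a_1,\ldots,a_n\}$ with $n\ge2$, and $\PP(\Omega)$ is its power set. A \emph{belief function} is given by a probability distribution $m$ on the non-empty subsets of $\Omega$, its \emph{M\"obius inverse}, through $Bel(A)=\sum_{B\subseteq A}m(B)$. The sets with $m(B)>0$ are its \emph{focal elements}. The dual \emph{plausibility function} $Pl(A)=\sum_{B\cap A\neq\emptyset}m(B)$ determines $Bel$. We write $\BB$ for the set of belief functions, a simplex of dimension $2^n-2$, and $u_B$ for the belief function whose only focal element is $B$.

Let $\core(Bel)$ be the set of probabilities $P\ge Bel$. We use three standard facts \cite{cj,dempster}.
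\begin{enumerate}
\item[(F1)] $P\in\core(Bel)$ if and only if $P=\sum_Bm(B)\lambda_B$, where each $\lambda_B$ is a probability concentrated on $B$.
\item[(F2)] For every chain $\D\subseteq\PP(\Omega)$, some $P_\D\in\core(Bel)$ agrees with $Bel$ on $\D$.
\item[(F3)] For every $f:\Omega\to\RR$,
\[
\UE_{Bel}(f):=\max_{P\in\core(Bel)}\EE_P(f)=\sum_Bm(B)\max_Bf=\max f-\int_{\min f}^{\max f}Bel(\{f\le c\})\,\mathrm{d}c .
\]
\end{enumerate}

Put $W_s=\binom{s}{\lfloor s/2\rfloor}$ and $W=W_n$, and let $\HH$ be the family of the $W$ events of cardinality $\lfloor n/2\rfloor$. The sets $\{f\le c\}$ form a chain, so the last formula in (F3) involves at most one event of $\HH$. We also recall that $\PP(\Omega)$ can be partitioned into $W$ chains \cite{btk}.

Now let the experiment be repeated $t$ times, with outcome $\omega=(\omega_1,\ldots,\omega_t)\in\Omega^t$. A \emph{history} is a word over $\Omega$ of length less than $t$, possibly empty. Each of the following standard notions of independence (see \cite{cmw,dch,es}) associates with $Bel$ a compact convex set $\K_t(Bel)$ of probabilities on $\Omega^t$.
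\begin{description}
\item[Forward product.] $\K_t(Bel)$ consists of the laws obtained by choosing a transition probability $p_h\in\core(Bel)$ after each history $h$. It is convex, being described by the linear inequalities $\sum_{x\in A}P(hx)\ge Bel(A)P(h)$.
\item[Random set product.] Sets $B_1,\ldots,B_t$ are drawn independently from $m$. Then $\omega$ is chosen in the box $B_1\times\cdots\times B_t$ according to an arbitrary probability depending on the box, and $\K_t(Bel)$ consists of the resulting laws.
\item[Strong product.] $\K_t(Bel)$ is the convex hull of the products $P_1\otimes\cdots\otimes P_t$ with all $P_j\in\core(Bel)$.
\end{description}
By (F1), the forward product is contained in the random set product. Also by (F1), in each case $\K_t(Bel)$ is the convex hull of the image of a fixed compact set under a map jointly continuous in $m$ and its argument. Hence it depends continuously on $Bel$ in the Hausdorff distance.

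We write $\UE^t_{Bel}(f)=\max_{P\in\K_t(Bel)}\EE_P(f)$, the product being clear from the context. For the forward product this is the value at the empty history of the backward recursion
\begin{equation}\label{eq:rec}
f(h)=\UE_{Bel}\big(x\mapsto f(hx)\big).
\end{equation}
For the random set product,
\begin{equation}\label{eq:rs}
\UE^t_{Bel}(f)=\sum_{B_1,\ldots,B_t}m(B_1)\cdots m(B_t)\max_{B_1\times\cdots\times B_t}f .
\end{equation}

\section{Notions of properness for belief functions}\label{sec:notions}
A \emph{rule with $t$ trials} is a function $S:\BB\times\Omega^t\to\RR$. The agent makes one report $Bel'$ before the trials and then pays $S(Bel',\omega)$. We abbreviate $S(Bel',\cdot)$ to $S(Bel')$. Once a product is fixed, the \emph{regret} of an agent who holds $Bel$ and reports $Bel'$ is
\[
\Delta(Bel,Bel')=\UE^t_{Bel}(S(Bel'))-\UE^t_{Bel}(S(Bel)).
\]

\begin{definition}
A rule is {\bf strictly proper} if $\Delta(Bel,Bel')>0$ whenever $Bel'\neq Bel$.
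\end{definition}

No regularity is included in this definition. A pessimistic agent may still gain by drawing the report with a private random device, whose effect is to average the penalties. The next notion excludes this.

\begin{definition}
A rule is {\bf hedging-proof} if
\[
\UE^t_{Bel}\Big(\sum_{i=1}^r\mu_iS(Bel_i)\Big)>\UE^t_{Bel}(S(Bel))
\]
for every $Bel$, all $Bel_1,\ldots,Bel_r$ not all equal to $Bel$, and all positive $\mu_1,\ldots,\mu_r$ with sum $1$.
\end{definition}

By linearity, $S$ is hedging-proof if for every $Bel$ there is $Q\in\K_t(Bel)$ with
\begin{equation}\label{eq:saddle}
\UE^t_{Bel}(S(Bel))=\EE_Q(S(Bel))<\EE_Q(S(Bel'))\qquad\text{for all }Bel'\neq Bel.
\end{equation}

Under partially resolving uncertainty, the penalty of \cite{pv} for the information $B$ is $\sum_A(\min_B\1_A-Bel'(A))^2$. Its expectation with respect to $m$ exceeds that of the truthful report by $\sum_A(Bel(A)-Bel'(A))^2$. The third notion asks for a comparable incentive.

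\begin{definition}
A rule is {\bf quadratically proper} if it is Lipschitz in the report and there is $c>0$ such that $\Delta(Bel,Bel')\ge c\sum_A(Bel(A)-Bel'(A))^2$ for all $Bel,Bel'$.
\end{definition}

Each of the last two notions implies the first. Since final trials can be ignored, a rule of any of these kinds with $t$ trials gives one with any larger number of trials.

For a chain $\D$, define the one-trial rule
\[
s_\D(Bel',x)=\sum_{A\in\D}\big(Bel'(A)^2-2Bel'(A)\1_A(x)\big).
\]
The probability $P_\D$ of (F2) maximizes its expectation over $\core(Bel)$, whatever the report. Thus
\begin{equation}\label{eq:chain}
\UE_{Bel}(s_\D(Bel'))=\EE_{P_\D}(s_\D(Bel'))=\sum_{A\in\D}\big((Bel'(A)-Bel(A))^2-Bel(A)^2\big).
\end{equation}
The first lemma extends this construction to arbitrary families of events in $\Omega^t$.

\begin{lemma}\label{lem:quad}
Fix a product and a family $\G$ of subsets of $\Omega^t$. Let $z(Bel)$ be the point of least Euclidean norm in $Z(Bel)=\{(P(G))_{G\in\G}:P\in\K_t(Bel)\}$. If $z$ is injective on $\BB$, then
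\[
S(Bel,\omega)=\sum_{G\in\G}\big(z_G(Bel)^2-2z_G(Bel)\1_G(\omega)\big)
\]
is a continuous hedging-proof rule.
\end{lemma}
\begin{proof}
The set $Z(Bel)$ is compact and convex and varies continuously, so its point of least norm is unique and continuous in $Bel$. Write $z=z(Bel)$, and let $Q\in\K_t(Bel)$ attain it. Every $y\in Z(Bel)$ satisfies $\langle z,y\rangle\ge\|z\|^2$. Hence $\EE_P(S(Bel))\le-\|z\|^2$ for all $P\in\K_t(Bel)$, with equality at $Q$. Since $\EE_Q(S(Bel'))=-\|z\|^2+\|z(Bel')-z\|^2$, condition \eqref{eq:saddle} holds.
\end{proof}

The second lemma is used for lower bounds. Fix $Bel_0$ with $m(B)>0$ for all non-empty $B$. For $\theta\in\Theta=\{0,\ldots,W\}^{\HH}$, put $Bel_\theta(A)=Bel_0(A)+\gamma\theta_A$ if $A\in\HH$, and $Bel_\theta(A)=Bel_0(A)$ otherwise. We fix $\gamma>0$ so small that every $Bel_\theta$ is a belief function.

\begin{lemma}\label{lem:grid}
If each $\theta\in\Theta$ is labelled with an event of $\HH$, then there are distinct $\theta,\theta'$ that have the same label $A$ and differ only in coordinate $A$.
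\end{lemma}
\begin{proof}
Send $\theta$, with label $A$, to the pair $(A,\theta_{|\HH\setminus\{A\}})$. This map has at most $W(W+1)^{W-1}<|\Theta|$ values.
\end{proof}

\section{The number of trials}\label{sec:number}
\subsection{Forward product}
We shall use the first $k$ outcomes to select a maximal chain $\D_h$, $h\in\Omega^k$, on which the last trial is scored. This has to work even if the agent considers some states impossible. We therefore call $(\D_h)_{h\in\Omega^k}$ \emph{covering} if, for all $A\subseteq T\subseteq\Omega$ with $T\neq\emptyset$, there are $h\in T^k$ and $D\in\D_h$ such that $D\cap T=A$.

\begin{lemma}\label{lem:cover}
Let $k$ be the least integer with $n^k\ge4W\log_2^2n$. For all sufficiently large $n$ there is a covering family $(\D_h)_{h\in\Omega^k}$.
\end{lemma}
\begin{proof}
All estimates below are for large $n$. By Stirling's formula, $k=n/\log_2n+O(1)$. Put $L=\lfloor\log_2n\rfloor-1$, so that $Lk\le n$ and $2^L\ge n/4$. Let $\rho_s=s^k/W_s$. We first check that
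\begin{equation}\label{eq:rho}
\rho_s\ge8Ln\qquad\text{for }2\le s\le n-L.
\end{equation}
Since $W_s/W_{s-1}\ge2s/(s+1)$, for $n/2<s\le n$ we have
\[
\rho_{s-1}/\rho_s\ge2(1-1/s)^{k+1}\ge2e^{-3/\log_2n}>1.
\]
So for $n/2\le s\le n-L$ we get $\rho_s\ge2^Le^{-3}\rho_n\ge e^{-3}n\log_2^2n\ge8Ln$. For $2\le s\le n/2$, log-concavity of $s\mapsto s^k2^{-s}$ gives $\rho_s\ge\min\{2^{k-2},\,n^k2^{-k-n/2}\}$. Both terms grow faster than any power of $n$, which proves \eqref{eq:rho}.

Sets $T$ with one element need no attention. To treat those with $2\le|T|\le n-L$, mark each word of $\Omega^k$ independently with probability $1/(4L)$, and give each marked word an independent uniformly random maximal chain. If $|T|=s$, such a chain contains a set with trace $A$ on $T$ with probability at least $1/W_s$. So the marked words fail to serve a given pair $(A,T)$ with probability at most $\exp(-\rho_s/(4L))\le e^{-2n}$. There are at most $3^n$ pairs. By Markov's inequality, with probability at least $1/2$ no more than $n^k/(2L)$ words are marked. Fix an outcome in which this bound holds and all these pairs are served.

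To treat $|T|>n-L$, take $W$ maximal chains whose union is $\PP(\Omega)$. We assign each of them, in turn, to $L$ unused words with pairwise disjoint sets of letters. To see that this is possible, note that at each step the number of used words is at most
\[
n^k/(2L)+LW<n^k/L.
\]
Draw a uniform word of $\Omega^k$, and suppose it has $d$ distinct letters. Draw a uniform list of $Ld\le n$ distinct letters, and use it to form $L$ renamed copies of the word. The copies have disjoint sets of letters, and each is uniform on $\Omega^k$. By the union bound, they are all unused with positive probability.

If fewer than $L$ letters lie outside $T$, each of the $W$ chains is now assigned to some word of $T^k$. Thus every $A\subseteq T$ is served. The remaining words receive arbitrary maximal chains.
\end{proof}

\begin{theorem}\label{th:forward}
For the forward product the following statements hold:
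\begin{description}
\item[\it (i)] if a strictly proper rule with $t$ trials exists, then $1+n+\cdots+n^{t-1}\ge W$;
\item[\it (ii)] for all sufficiently large $n$, if $n^{t-1}\ge4W\log_2^2n$, then a continuous hedging-proof rule with $t$ trials exists;
\item[\it (iii)] for each of these two kinds of rule, the least number of trials equals $\lceil n/\log_2n+1/2\rceil$ for all $n$ outside a set of natural density zero, and differs from this value by at most one for all sufficiently large $n$.
\end{description}
\end{theorem}
\begin{proof}
{\it (i)} Suppose there are fewer than $W$ histories, and let $S$ be any rule. For $\theta\in\Theta$, run recursion \eqref{eq:rec} on $S(Bel_\theta)$ with the belief function $Bel_\theta$. By (F3), each history involves at most one event of $\HH$. Label $\theta$ with an event of $\HH$ that is never involved, and take $\theta,\theta'$ as in Lemma~\ref{lem:grid}.

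By backward induction, the recursion on $S(Bel_\theta)$ produces the same numbers under $Bel_{\theta'}$ as under $Bel_\theta$. The same is true of the recursion on $S(Bel_{\theta'})$. Therefore
\[
\Delta(Bel_\theta,Bel_{\theta'})+\Delta(Bel_{\theta'},Bel_\theta)=0,
\]
and $S$ is not strictly proper.

{\it (ii)} It suffices to take $t=k+1$, with $k$ and $(\D_h)$ as in Lemma~\ref{lem:cover}. We apply Lemma~\ref{lem:quad} to the events $\{h\}\times D$, where $h\in\Omega^k$ and $\emptyset\neq D\in\D_h$. Let $P$, with transition probabilities $p_h$, attain $z(Bel)$. Then $P$ minimizes
\begin{equation}\label{eq:norm}
\sum_{h\in\Omega^k}P(h)^2\sum_{D\in\D_h}p_h(D)^2 .
\end{equation}
Let $T$ be the union of the focal elements of $Bel$. We claim that, for $h\in\Omega^k$, $P(h)>0$ if and only if $h\in T^k$.

Necessity is clear. If sufficiency fails, there are a history $v$ of length less than $k$ and a state $x\in T$ with $P(v)>0$ and $p_v(x)=0$. With the other transitions fixed, \eqref{eq:norm} equals a constant plus $\sum_yc_y\,p_v(y)^2$. Every $c_y$ is positive, because $P(v)>0$ and all the chains contain $\Omega$. Write $p_v=\sum_Bm(B)\lambda_B$ as in (F1), and choose a focal $B\ni x$ and a state $y$ with $\lambda_B(y)>0$. Then $p_v(y)>0$, so $y\neq x$. Changing $\lambda_B$, we can move a small mass of $p_v$ from $y$ to $x$ without leaving the core. The derivative of \eqref{eq:norm} in this direction is $-2c_yp_v(y)<0$. This contradicts minimality and proves the claim.

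For $h\in T^k$, minimality and (F2) force $p_h(D)=Bel(D)$ for all $D\in\D_h$. Hence $z(Bel)$ determines $T$, and it determines
\[
Bel(D\cap T)=Bel(D)=z_{\{h\}\times D}(Bel)\big/z_{\{h\}\times\Omega}(Bel)
\]
for all $h\in T^k$ and non-empty $D\in\D_h$. As the family is covering, $z(Bel)$ determines $Bel$ on all subsets of $T$, and so on $\PP(\Omega)$.

{\it (iii)} The inequality in {\it (i)} implies $n^{t-1}>W(1-1/n)$. By Stirling's formula, $\log_nW=n/\log_2n-1/2+o(1)$. Put $x_n=n/\log_2n+1/2$. By {\it (i)} and {\it (ii)}, for large $n$ both least numbers lie between $\lceil x_n-\varepsilon_n\rceil$ and $\lceil x_n+\varepsilon_n\rceil$, where $\varepsilon_n\to0$. So they are within one of $\lceil x_n\rceil$, and they equal it unless $x_n$ is within $\varepsilon_n$ of an integer.

Fej\'er's theorem \cite[Chapter~1]{kn} states that $(\varphi(n))$ is uniformly distributed modulo $1$ if $\varphi'(x)$ tends monotonically to $0$ for large $x$ and $x|\varphi'(x)|\to\infty$. It applies to $(x_n)$, so the exceptional set has density zero.
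\end{proof}

For $t=1$ the three products coincide. In this case statement {\it (i)} gives an impossibility theorem of the kind proved in \cite{ssk}, with no continuity assumption.

\subsection{Random set product}
The previous construction makes the least favourable law spread over many histories. Under the random set product, where each outcome may depend on all the sets $B_j$, we use a different device.

A \emph{plan} attaches an ordering of $\Omega$ to each history. Its \emph{run} on $B_1,\ldots,B_t$ is the word in which $\omega_j$ is the first state of $B_j$ in the ordering attached to $(\omega_1,\ldots,\omega_{j-1})$. Let $R_{Bel}$ be the law of the run when the $B_j$ are drawn independently from $m$. It belongs to the forward product, and it has the following property.
\begin{enumerate}
\item[(P1)] If $R_{Bel}(h)>0$ and $A$ is an initial segment of the ordering attached to $h$, then the conditional probability, given $h$, that the next outcome lies in $A$ is $Pl(A)$.
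\end{enumerate}
For any $\omega\in\Omega^t$, let $r_j(\omega)\in\{0,\ldots,n-1\}$ be the position of $\omega_j$ in the ordering attached to $(\omega_1,\ldots,\omega_{j-1})$, and put $\ell(\omega)=\sum_jn^{t-j}r_j(\omega)$. At the first place where a point of the box differs from the run, its position is larger. Hence:
\begin{enumerate}
\item[(P2)] The map $\ell$ is a bijection onto $\{0,\ldots,n^t-1\}$, and on each box the run minimizes both $\ell$ and $r_1$.
\end{enumerate}

\begin{lemma}\label{lem:plans}
There is $t=(1+o(1))\,n/\log_2n$ such that, for all large $n$ and every ordering $\sigma$ of $\Omega$, some plan with $t$ trials has the following properties:
\begin{description}
\item[\it (a)] $\sigma$ is attached to the empty history and to every constant history;
\item[\it (b)] if $R_{Bel}=R_{Bel'}$ and $\omega_1$ is not almost surely constant under this law, then $Bel=Bel'$.
\end{description}
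\end{lemma}
\begin{proof}
Put $b=\lceil n/\log_2^3n\rceil$, $p=\lceil b\log_2n\rceil$, $q=\lceil n/\log_2b\rceil$ and $t=p+q+3$. Then $t=(1+o(1))\,n/\log_2n$. Fix a surjection from $\{0,1\}^p$ onto the lists of $b$ distinct states, and a surjection from $\{1,\ldots,b\}^q$ onto $\PP(\Omega)$.

The first $p+2$ trials use $\sigma$. If $\omega_2\neq\omega_1$, the indicators of $\omega_j\neq\omega_1$, for $3\le j\le p+2$, encode a list $(c_1,\ldots,c_b)$. The next $q$ trials then use an ordering that begins with this list. If their outcomes all belong to the list, their indices encode an event $A$, and the last trial uses an ordering with initial segment $A$. In all other cases $\sigma$ is used, so {\it (a)} holds.

Under the hypothesis of {\it (b)}, every list is encoded with positive probability. By (P1), the plausibility functions $Pl$ and $Pl'$ agree on all sets with at most $b$ states.

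Suppose that some list satisfies
\[
0<Pl(\{c_1\})<Pl(\{c_1,c_2\})<\cdots<Pl(\{c_1,\ldots,c_b\}).
\]
After this list is encoded, each $c_i$ has positive probability in each of the next $q$ trials. So every event is encoded with positive probability, and $Pl=Pl'$ by (P1).

Suppose instead that there is no such list. Given $A$, start from $\emptyset$ and add states of $A$ as long as this strictly increases $Pl$. The process stops at a set $C\subseteq A$ with $|C|<b$ such that $Pl(C\cup\{a\})=Pl(C)$ for all $a\in A$. The same equalities hold for $Pl'$. Thus, for both belief functions, every focal element that meets $A$ also meets $C$. We conclude that $Pl(A)=Pl(C)=Pl'(C)=Pl'(A)$.
\end{proof}

\begin{theorem}\label{th:random}
For the random set product the following statements hold:
\begin{description}
\item[\it (i)] a hedging-proof rule with $t$ trials exists if and only if $t\ge n$, and it can then be chosen continuous;
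\item[\it (ii)] a strictly proper rule with $t$ trials can exist only if $n^t\ge2^n-1$, and a possibly discontinuous one exists with $t=(1+o(1))\,n/\log_2n$ as $n\to\infty$;
\item[\it (iii)] a quadratically proper rule with $t$ trials exists if and only if $t\ge W$.
\end{description}
\end{theorem}
\begin{proof}
{\it (i), sufficiency.} Consider the following plan with $n$ trials. For $j<n$, trial $j$ uses an ordering that begins with $a_j$. The last ordering lists the set $C=\{a_j:j<n,\ \omega_j\neq a_j\}$, then $a_n$, then the remaining states.

We show that $R_{Bel}$ determines $Bel$. For $j<n$, the events $\{\omega_j=a_j\}$ are independent, with probabilities $Pl(\{a_j\})$. So $R_{Bel}$ determines the sets $Z_0$ and $Z_1$ of those $a_j$, $j<n$, with plausibility $0$ and $1$, respectively. Every $C$ with $Z_0\subseteq C\subseteq\{a_1,\ldots,a_{n-1}\}\setminus Z_1$ occurs with positive probability, and (P1) gives $Pl(C)$ and $Pl(C\cup\{a_n\})$. Now let $A$ be any event. If $A$ meets $Z_1$, then $Pl(A)=1$. Otherwise $Pl(A)=Pl(A\cup Z_0)$, which is one of the values just found.

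Apply Lemma~\ref{lem:quad} to the events $G_c=\{\ell\ge c\}$, $0\le c<n^t$. By (P2), $P(G_c)\ge R_{Bel}(G_c)$ for all $P\in\K_n(Bel)$. Hence $z(Bel)=(R_{Bel}(G_c))_c$. This vector determines $R_{Bel}$, so $z$ is injective.

{\it (i), necessity.} Let $t<n$ and let $S$ be strictly proper. Under $u_\Omega$ the upper expectation is the maximum. Adding a constant to $S$, we may assume $\max S(u_\Omega)=0$. Choose $\varepsilon\in(0,1)$ with $(1-\varepsilon)^t=1-1/n$, and for $a\in\Omega$ put
\[
N_a=(1-\varepsilon)u_\Omega+\varepsilon u_{\Omega\setminus\{a\}},\qquad
\alpha_a=\max_{\Omega^t}S(N_a),\qquad
\beta_a=\max_{(\Omega\setminus\{a\})^t}S(N_a).
\]
Strict properness at $u_\Omega$ gives $\alpha_a>0$. Under $N_a$, the box is $\Omega^t$ with probability $1-1/n$, and it always contains $(\Omega\setminus\{a\})^t$. So strict properness at $N_a$ gives
\[
(1-1/n)\alpha_a+\beta_a/n\le\UE^t_{N_a}(S(N_a))<\UE^t_{N_a}(S(u_\Omega))\le0,
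\]
that is, $\beta_a/\alpha_a<-(n-1)$. Since $t<n$, every $\omega\in\Omega^t$ omits some state $a$, and then
\[
\sum_{x\in\Omega}S(N_x,\omega)/\alpha_x\le(n-1)+\beta_a/\alpha_a<0.
\]
Thus an agent holding $u_\Omega$ does strictly better than the truthful report by drawing $N_x$ with probability proportional to $1/\alpha_x$.

{\it (ii), necessity.} Suppose that $S$ is strictly proper and $n^t-1<2^n-2$. Let $U$ be the relative interior of $\BB$, and put $V(Bel)=\UE^t_{Bel}(S(Bel))$. By properness and \eqref{eq:rs}, $V$ is an infimum of polynomials, so it is a Borel function.

For a linear order $\prec$ on $\Omega^t$, let $F_\prec(Bel)$ be the law of the $\prec$-largest point of the random box. This is a polynomial map into an affine space of dimension $n^t-1$. Let $M_\prec$ be the set of those $Bel\in U$ such that $V(Bel')<V(Bel)$ for every other $Bel'\in U$ with $F_\prec(Bel')=F_\prec(Bel)$.

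The finitely many sets $M_\prec$ cover $U$. Indeed, given $Bel$, choose $\prec$ along which $S(Bel)$ is non-decreasing. For every other $Bel'$ in the same fibre of $F_\prec$ we get $V(Bel')<\UE^t_{Bel'}(S(Bel))=V(Bel)$.

Each $M_\prec$ is Lebesgue measurable, since its complement in $U$ is the projection of a Borel set, and it meets each fibre at most once. Outside the zero set of a non-zero polynomial, $F_\prec$ has constant rank, smaller than $\dim U$. By the constant rank theorem, this open set is covered by countably many smooth charts in which $F_\prec$ does not depend on the last coordinate. Fubini's theorem then shows that $M_\prec$ is null, a contradiction.

{\it (ii), sufficiency.} We let the report choose one of the plans of Lemma~\ref{lem:plans}, and reward the choice of an informative plan. Write $R^\sigma_{Bel}$, $r_1^\sigma$ and $\ell^\sigma$ for the objects associated with the plan of $\sigma$. With $K=6tn^t$, define
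\[
f_\sigma=-Kr_1^\sigma-3\ell^\sigma,\qquad
V_\sigma(Bel)=\EE_{R^\sigma_{Bel}}(f_\sigma)+1-\|R^\sigma_{Bel}\|^2,
\]
where $\|\cdot\|$ is the Euclidean norm on $\RR^{\Omega^t}$. For each report $Bel'$, fix an ordering $\sigma=\sigma(Bel')$ that minimizes $V_\sigma(Bel')$. Writing $\delta_\omega$ for the unit mass at $\omega$, set
\[
S(Bel',\omega)=f_\sigma(\omega)+\|R^\sigma_{Bel'}-\delta_\omega\|^2 .
\]
The last term lies in $[0,2]$. By (P2), the maximum of $S(Bel')$ on any box is therefore attained at the run. It follows that
\[
\UE^t_{Bel}(S(Bel'))=V_\sigma(Bel)+\|R^\sigma_{Bel'}-R^\sigma_{Bel}\|^2,\qquad\sigma=\sigma(Bel').
\]
So $\Delta(Bel,Bel')\ge0$. If equality holds, then $\sigma$ is a minimizing ordering for both $Bel$ and $Bel'$, and $R^\sigma_{Bel}=R^\sigma_{Bel'}$. If $\omega_1$ is not almost surely constant under this law, Lemma~\ref{lem:plans} gives $Bel=Bel'$.

It remains to consider the case where $\omega_1=a$ almost surely. Let $j$ be the position of $a$ in $\sigma$, and let $T$ be the set of states in positions at least $j$. All focal elements of $Bel$ contain $a$ and lie in $T$, and the run is $(a,\ldots,a)$. Suppose that $\eta=1-Pl(\{x\})>0$ for some $x\in T$, and let $\tau$ be obtained from $\sigma$ by moving $x$ just before $a$. Under $R^\tau_{Bel}$, the mean of $r_1^\tau$ is $j+\eta$. Moreover, the run is $(x,\ldots,x)$ with probability $(1-\eta)^t\ge1-t\eta$, and $\ell^\tau(x,\ldots,x)=\ell^\sigma(a,\ldots,a)<n^t$. Finally, $1-\|R^\tau_{Bel}\|^2\le1-(1-\eta)^{2t}\le2t\eta$. Hence
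\[
V_\tau(Bel)-V_\sigma(Bel)\le\eta\,(-K+3tn^t+2t)<0,
\]
contrary to the minimality of $\sigma$. So every state of $T$ has plausibility $1$, that is, $Bel=u_T$. The same argument gives $Bel'=u_T$.

{\it (iii), sufficiency.} Partition $\PP(\Omega)$ into chains $\D_1,\ldots,\D_W$, and put $S(Bel',\omega)=\sum_js_{\D_j}(Bel',\omega_j)$. The maximum of this sum on a box is the sum of the maxima. By \eqref{eq:chain}, the regret is exactly $\sum_A(Bel(A)-Bel'(A))^2$.

{\it (iii), necessity.} Let $t<W$, and suppose that $S$ is quadratically proper. Fix $a\in\Omega$ and $\varepsilon\in(0,1)$. For $\theta\in\Theta$, put $Bel^\varepsilon_\theta=(1-\varepsilon)u_{\{a\}}+\varepsilon Bel_\theta$ and $f_\theta=S(Bel^\varepsilon_\theta)$. For $f:\Omega^t\to\RR$, let $f^{(j)}$ be the function of the $j$th outcome obtained by setting all other outcomes equal to $a$. Label $\theta$ with an event of $\HH$ that is not a sublevel set of any of $f_\theta^{(1)},\ldots,f_\theta^{(t)}$, and take $\theta,\theta'$ as in Lemma~\ref{lem:grid}.

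Expand \eqref{eq:rs} according to which of the $B_j$ come from the component of weight $\varepsilon$. This gives
\[
\UE^t_{Bel^\varepsilon_\theta}(f)-\UE^t_{Bel^\varepsilon_{\theta'}}(f)
=\varepsilon(1-\varepsilon)^{t-1}\sum_{j=1}^t\big(\UE_{Bel_\theta}(f^{(j)})-\UE_{Bel_{\theta'}}(f^{(j)})\big)+\Phi(f),
\]
where $\Phi$ collects the cases with at least two such sets. These cases have probability at most $\binom t2\varepsilon^2$, so $|\Phi(f)-\Phi(f')|\le t^2\varepsilon^2\|f-f'\|_\infty$. By (F3), the sum over $j$ vanishes for $f=f_\theta$ and for $f=f_{\theta'}$. Therefore
\[
2c\gamma^2\varepsilon^2\le\Delta(Bel^\varepsilon_\theta,Bel^\varepsilon_{\theta'})+\Delta(Bel^\varepsilon_{\theta'},Bel^\varepsilon_\theta)
=\Phi(f_{\theta'})-\Phi(f_\theta)\le t^2\varepsilon^2\|f_\theta-f_{\theta'}\|_\infty .
\]
Since $S$ is Lipschitz, the last norm is $O(\varepsilon)$, uniformly over the finite set $\Theta$. This is impossible for small $\varepsilon$.
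\end{proof}

In the proof of {\it (i)}, the law $R_{Bel}$ belongs to the smaller forward product, so $z(Bel)$ is the same for that product. Hence $n$ trials suffice for a continuous hedging-proof rule under the forward product too, for every $n\ge2$.

\begin{example}
Let $n=2$ and $E=\{a_1\}$. A belief function amounts to an interval $[l,u]$ for the probability of $E$. One trial is not enough, while the two-trial rule
\[
l^2-2l\,\1_E(\omega_1)+(1-u)^2-2(1-u)\1_{E^c}(\omega_2)
\]
is hedging-proof and quadratically proper, by \eqref{eq:saddle} and \eqref{eq:chain}. For $n=20$ these two requirements are far apart. Under the random set product, a hedging-proof rule needs exactly $20$ trials, and a quadratically proper rule needs exactly $184\,756$. \hfill$\blacklozenge$
\end{example}

\subsection{Strong product}
Under a product of probabilities, the law of the last trial cannot react to earlier outcomes. The question must then be selected by the earlier \emph{laws}, which we read through differences of outcomes.

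\begin{theorem}\label{th:strong}
For the strong product there is a continuous hedging-proof rule with $4n+3$ trials. A continuous strictly proper rule with $t$ trials can exist only if $n^t\ge2^n-1$.
\end{theorem}
\begin{proof}
Let $g(a_i)=i$. For $j=1,\ldots,n$, put $X_j=g(\omega_{4j-3})-g(\omega_{4j-2})$ and $Y_j=g(\omega_{4j-1})-g(\omega_{4j})$. For $A\subseteq\Omega$, define
\[
\phi_A=\big(2-\1_A(\omega_{4n+1})\big)\prod_{a_j\in A}(X_j+Y_j)\prod_{a_j\notin A}(X_j-Y_j).
\]
Let $v_A(Bel)=2-Bel(A)$, and let $\Gamma(Bel)$ be the geometric mean of these $2^n$ numbers. Let $\D$ be the chain of the sets $\{a_1,\ldots,a_i\}$, and $\D^c$ the chain of their complements. The rule is
\[
S(Bel,\omega)=S_0(Bel,\omega)+s_\D(Bel,\omega_{4n+2})+s_{\D^c}(Bel,\omega_{4n+3}),
\quad
S_0(Bel)=\sum_A\frac{\Gamma(Bel)}{v_A(Bel)}\,\phi_A .
\]
It is clearly continuous.

Fix $Bel$ and put $w=\sum_Bm(B)(\max_Bg-\min_Bg)$. By (F3), $w$ is the width of the range of $\EE_P(g)$ over the core. It vanishes only if $Bel$ is a probability. Under a product of elements of the core, the means $x_j,y_j$ of $X_j,Y_j$ lie in $[-w,w]$. The mean of $\phi_A$ is $(2-P_{4n+1}(A))\,c_A$, where $c_A$ is the corresponding product of the numbers $x_j\pm y_j$. We have
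\[
\sum_A|c_A|=\prod_{j=1}^n\big(|x_j+y_j|+|x_j-y_j|\big)\le(2w)^n .
\]
Since $0<2-P_{4n+1}(A)\le v_A(Bel)$, the upper expectation of $S_0(Bel)$ is at most $(2w)^n\Gamma(Bel)$.

For each $A$, choose a product $Q_A$ of elements of the core as follows. Take $x_j=w$ for all $j$, and take $y_j=w$ if $a_j\in A$ and $y_j=-w$ otherwise. Take $P_{4n+1}(A)=Bel(A)$, and use $P_\D$ and $P_{\D^c}$ in the last two trials. Under $Q_A$ we have $c_A=(2w)^n$ and $c_{A'}=0$ for $A'\neq A$. Let $Q$ be the average of the $Q_A$. By the inequality of arithmetic and geometric means,
\[
\EE_Q(S_0(Bel'))=(2w)^n\,\Gamma(Bel')\,2^{-n}\sum_A\frac{v_A(Bel)}{v_A(Bel')}\ge(2w)^n\,\Gamma(Bel),
\]
with equality for $Bel'=Bel$. Together with \eqref{eq:chain}, this gives \eqref{eq:saddle} with a weak inequality.

Suppose that equality holds for $Bel'$. If $w>0$, all the ratios $v_A(Bel)/v_A(Bel')$ are equal, and taking $A=\emptyset$ shows that $Bel'=Bel$. If $w=0$, then by \eqref{eq:chain} $Bel'$ agrees with the probability $Bel$ on $\D$ and on $\D^c$. Every element of $\core(Bel')$ then agrees with $Bel$ on $\D$, and so equals $Bel$. Again $Bel'=Bel$, and \eqref{eq:saddle} holds.

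For the second statement, strict properness makes $Bel\mapsto S(Bel)$ injective even modulo constant functions. If this map is continuous, invariance of domain gives $2^n-2\le n^t-1$.
\end{proof}

\section{Special cases}\label{sec:special}
The definitions of Section~\ref{sec:notions} apply to any subclass of $\BB$, by restricting both the belief held and the report. For probability measures one trial is enough, since the Brier score has all three properties.

A \emph{necessity measure} is a belief function whose focal elements form a chain. This class has dimension $n-1$, like the class of probabilities, but it behaves differently. As in the penalty criterion for necessity assessments in \cite{pv}, the relevant chain has to be selected along with the assessment.

\begin{proposition}
On the class of necessity measures the following statements hold:
\begin{description}
\item[\it (i)] there is a possibly discontinuous strictly proper rule with one trial;
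\item[\it (ii)] for the random set product, a hedging-proof rule with $t$ trials exists if and only if $t\ge n$.
\end{description}
\end{proposition}
\begin{proof}
{\it (i)} For each $N$, fix a maximal chain $\D(N)$ containing its focal elements, and put $S(N)=s_{\D(N)}(N)$. Let $A_i$ and $A_i'$ be the sets of cardinality $i$ in $\D(N)$ and $\D(N')$. By \eqref{eq:chain},
\[
\Delta(N,N')=\sum_i\big(N'(A_i')-N(A_i')\big)^2+\sum_i\big(N(A_i)^2-N(A_i')^2\big).
\]
A focal element of $N$ inside $A'_i$ has at most $i$ states, so it lies in $A_i$. Thus $N(A_i')\le N(A_i)$, and all the terms are non-negative. If they all vanish, each focal element $A_i$ of $N$ lies in $A_i'$, and so equals it. Then $N$ and $N'$ have their focal elements in $\D(N')$ and agree on this chain. Hence $N=N'$.

{\it (ii)} The belief functions $u_\Omega$ and $N_a$ in the proof of Theorem~\ref{th:random}{\it (i)} are necessity measures, so that proof applies unchanged.
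\end{proof}

\section{Conclusions}
For an agent who minimizes upper expected penalty, partially resolving uncertainty can be replaced by a fixed number of ordinary trials. Under each of the three products considered, this number is at most linear in $n$, although a belief function has $2^n-2$ parameters. Under the random set product the saving is paid for in the strength of the incentive: a Lipschitz rule with a uniform quadratic regret, as in \cite{pv}, needs exactly $\binom{n}{\lfloor n/2\rfloor}$ trials.

Some questions are not settled here. The sharp upper bound for the forward product is asymptotic and uses a probabilistic construction, so it does not give the threshold for small or exceptional $n$. For the random set product, we do not know whether continuity alone raises the threshold above $(1+o(1))\,n/\log_2n$. For the strong product a logarithmic gap remains. Finally, we have not treated the model in which all trials are governed by one and the same unknown element of the core.

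\end{document}
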